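\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsfonts}

\def\R{{\mathbb{R}}}
\def\pr{{\rm Pr}}
\def\E{{\mathbb E}}
\def\LR{{\mathcal L}}
\def\Ot{{\widetilde{O}}}
\def\one{{\bf 1}}
\def\dist{{\rm dist}}
\def\sign{{\rm sign}}
\def\adv{{\rm adv}}
\def\KL{{\rm KL}}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}

\newenvironment{proof}{\noindent {\sc Proof:}}{$\Box$ \medskip}

\title{Active learning with an unknown metric}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Region-based active learning saves labels by sampling from balls near the decision boundary, and so it depends on being handed a suitable metric. We ask what it costs to be handed $M$ metrics, of which only one need be suitable. Suppose that the labels have Massart noise, that each point has a single label, and that under one of the metrics the boundary is as small as a hypersurface in dimension $d \geq 2$. For $M$ and the pool size polynomial in $1/\epsilon$, we show that the minimax number of queries for error $\epsilon$ is $\epsilon^{-(d-1)} + \min(M, \epsilon^{-d/2})/\epsilon$, up to subpolynomial factors. Thus the metric comes for free when $d \geq 4$, while for $d=2$ ignorance of it can erase the whole polynomial advantage over random querying. The second term disappears if repeated queries return fresh labels. The upper bound is attained in polynomial time for arbitrary metrics, and the lower bound holds for uniformly distributed Euclidean features.
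\end{abstract}

\section{Introduction}

An active learner receives a pool $X$ of $n$ unlabeled points and pays for each label it uncovers. We work in the formulation of Dasgupta and Freund~\cite{DF23}. The points carry independent labels $y(x) \in \{-1,+1\}$ with unknown means
$$ \eta(x) = \E[y(x)] ,$$
and the task is to recover the Bayes-optimal labels $g^*(x) = \sign(\eta(x))$. The noise is \emph{persistent}: asking for $y(x)$ a second time reveals nothing new. We assume throughout that it obeys the Massart condition, $|\eta(x)| \geq \gamma > 0$ for all $x \in X$. Call $\mu(S) = |S|/n$ the \emph{mass} of $S \subset X$. The \emph{error} of a labeling $h$ is the mass of $\{x: h(x) \neq g^*(x)\}$.

\subsection{The choice of metric}

The method of \cite{DF23} estimates the label bias of balls and directs its queries to places where balls of opposite bias overlap. Its analysis measures the decision boundary in a way that makes sense in any metric space. Here are the definitions, applied to the pool itself.

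Given a metric or pseudometric on $X$, let each $x$ rank the pool by distance, with $x$ itself first and other ties broken by index. A \emph{ball} centered at $x$ is an initial segment of this ranking. The \emph{probabilistic distance} $\dist(x,S)$ is the least mass of a ball, with any center, that contains $x$ and meets $S$. The first- and second-order boundaries are
$$ \partial_p = \{x : \dist(x, \{z: g^*(z) \neq g^*(x)\}) \leq p\}, \qquad \partial_{p,p} = \{x: \dist(x, \partial_p) \leq p\} .$$
Fix constants $C \geq 1$ and $d \geq 2$. We call the metric \emph{good} if
\begin{equation}
\mu(\partial_{p,p}) \leq C p^{1/d} \quad \mbox{for all $p \geq n^{-1/2}$.}
\label{eq:good}
\end{equation}
This is assumption (A2) of \cite{DF23}, and it is the behavior of a smooth hypersurface in a $d$-dimensional cube. For Euclidean data, and with an additional curvature assumption, it is shown there that about $\epsilon^{-(d-1)}$ queries give error $\epsilon$. Random querying needs about $\epsilon^{-d}$.

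Whether a metric is good depends on the hidden labels. A learner will often have many plausible ones, arising from different embeddings, subsets of features, or feature weights. We therefore suppose that it is given $M$ \emph{candidate} metrics, and is promised only that one of them is good. \emph{How much of the saving survives?}

Running a separate learner for each candidate multiplies the cost by $M$, and this uses up the saving once $M$ reaches $1/\epsilon$. Merging all the balls into one collection is no remedy, since the balls of a bad candidate can create conflicting evidence far from the boundary.

\subsection{Three obstacles}

The first obstacle is \emph{seeing through the noise}. With a good metric, one can usually read off $g^*(x)$ by querying a few near neighbors of $x$. Without one, it is unclear who those neighbors are. Large regions need not help in finding out, because a small negative region can be offset by slightly cleaner positive labels around it.

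The second is \emph{sharing queries among candidates}. At the relevant scale each candidate divides the pool into about $T = \epsilon^{-d}$ regions, and we cannot afford a query in each. If the candidates largely agree on the neighbors of $x$, then one local sample serves them all. If they are unrelated, then few of them can explain much of the variance of $\eta$, and those few can be recognized from pairs of random queries that happen to share a region. In general the candidates will agree in some places and not in others. We separate the two effects with a regularized spectral projection, at a cost of about $\sqrt{T}/\epsilon$ queries.

The third is \emph{locating errors}. Suppose we can test whether the current labeling is wrong at any given point. If its error is $\epsilon$, then finding each mistake by random search takes $1/\epsilon$ tests, which is no better than passive learning. We need to confine the mistakes to a small known set, still without knowing which candidate is good.

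\subsection{Results}

We give the algorithm in Section~\ref{sec:algorithm} and analyze it in Section~\ref{sec:upper}. It makes
\begin{equation}
\epsilon^{-(d-1)} + \frac{\min(M, \epsilon^{-d/2})}{\epsilon}
\label{eq:rate}
\end{equation}
queries, up to a factor polylogarithmic in $n$ and $M$ (Theorem~\ref{thm:upper}). Nothing is assumed about the bad candidates, and no curvature condition is needed. If repeated queries return independent labels, then the first term alone suffices.

In Section~\ref{sec:lower} we show that, for integer $d$, both terms are necessary (Theorem~\ref{thm:lower}). When $n \geq \epsilon^{-5d}$ and $M \geq \epsilon^{-d}$ are polynomial in $1/\epsilon$, the resulting minimax label complexities are as follows, up to logarithmic factors.

\begin{center}
\begin{tabular}{l|ccc}
 & $d=2$ & $d=3$ & $d \geq 4$ \\ \hline
known metric & $\epsilon^{-1}$ & $\epsilon^{-2}$ & $\epsilon^{-(d-1)}$ \\
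$M$ candidates, independent repeated queries & $\epsilon^{-1}$ & $\epsilon^{-2}$ & $\epsilon^{-(d-1)}$ \\
$M$ candidates, persistent noise & $\epsilon^{-2}$ & $\epsilon^{-5/2}$ & $\epsilon^{-(d-1)}$
\end{tabular}
\end{center}

We treat $C$, $d$ and $\gamma$ as known constants and do not optimize the dependence on them. Our guarantee concerns the overall error, whereas \cite{DF23} also gives pointwise bounds and allows points with $|\eta(x)| < \gamma$. Our hard instances do not satisfy the curvature assumption of that paper, and we leave open how much it would help when $d < 4$.

\subsection{Related work}

The theory of nonparametric active learning generally takes the geometry as given. It may be a cube with known coordinates \cite{CWN05,CN08,M12,LCK17}, a cluster tree \cite{DH08}, or a metric \cite{KSU18,DF23}. Some of these methods adapt to the smoothness, the noise, or the scale within that geometry. The rate $\epsilon^{-(d-1)}$, and the coarse-to-fine search behind it, appear in \cite{CWN05,CN08}; for the passive rate see \cite{SN06}. Model selection for active learners has been studied for nested classes \cite{H11}, and for general unions by dividing the budget among the constituents \cite{BHV10}. We know of no earlier bound for our problem that improves on the smaller of $M\epsilon^{-(d-1)}$ and $\epsilon^{-d}$.

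Removing bounded noise by repeated queries goes back to \cite{K06}. In \cite{HY15}, repetition is imitated by querying several points from one cell of a fine partition. Our lower bound exhibits a natural problem in which no pool of polynomial size can substitute for repetition.

Closest in spirit is work on evaluating a model with fewer labels than it takes to train it. Blum and Hu~\cite{BH18} estimate the accuracy of nearest neighbor rules by local queries, and note a birthday barrier for doing so passively. Kong and Valiant~\cite{KV18} estimate explained variance from a sample of size about the square root of the dimension. We use both kinds of estimate. Our outer loop, which repeatedly corrects a set on which the current labeling does badly, is as in \cite{GKR22}.

The lower bound draws on three known ideas. A query to a pool conveys only $\log n$ bits of choice, as exploited in active testing \cite{BBBY12} and, in another guise, in presampling arguments \cite{U07}. Adaptive choices of bounded density can be embedded in an independent sample \cite{HRS21}. And a planted random set is hard to detect when two independent copies of it have small intersection \cite{ACHZ08}.

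\section{The active learning algorithm}
\label{sec:algorithm}

Let $\delta$ be the allowed failure probability. Put $\Lambda = \lceil c_o \ln (nM/\delta) \rceil$ for a large constant $c_o$, and $k = \lceil 2\Lambda/\gamma^2 \rceil$. The notation $O(\cdot)$ hides factors depending on $C,d,\gamma$, and $\Ot(\cdot)$ also hides a fixed power of $\Lambda$. Sample sizes written as $O(\cdot)$ are taken with sufficiently large constants.

The algorithm maintains a labeling $h$. The \emph{signed label} of $x$ is $h(x)y(x)$, and its mean is $v(x) = h(x)\eta(x)$. Thus $v \leq -\gamma$ on the error set $E = \{x: h(x) \neq g^*(x)\}$, and $v \geq \gamma$ elsewhere. Progress is measured by the excess risk
$$ e(h) = \frac{1}{n} \sum_{x \in E} |\eta(x)|, \qquad \mbox{which satisfies} \quad e(h) \leq \mu(E) \leq e(h)/\gamma .$$
Each round starts with a bound $\beta \geq e(h)$ and shrinks it by a constant factor. Figure~\ref{alg:main} shows the main loop, whose parts we now describe.

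\begin{figure}[h!]
\framebox{
\begin{minipage}[t]{6.3in}
Set $h \equiv +1$ and $\beta = 1$. While $\beta > \gamma\epsilon$:
\begin{itemize}
\item Draw new sites and form the pieces of each candidate (Section~\ref{sec:pieces}).
\item Build a detector for each candidate (Figure~\ref{alg:detect}) and apply {\tt Select}($\gamma/10$) to these.
\item If a detector $F$ is returned:
\begin{itemize}
\item Use it to build sets $S_1, \ldots, S_M$ (Figure~\ref{alg:locate}) and apply {\tt Select}($\gamma^2/50$) to these.
\item If a set is returned, flip $h$ on it.
\end{itemize}
\item Replace $\beta$ by $(1-\gamma^2/100)\beta$.
\end{itemize}
Output $h$.
\end{minipage}}
\caption{The main loop.}
\label{alg:main}
\end{figure}

\subsection{A collection of regions for each candidate}
\label{sec:pieces}

Put $\kappa = \gamma^3/10^4$, and for each \emph{level} $\ell \geq 0$ define
$$ t_\ell = 2^{\ell+1}\Lambda, \qquad a_\ell = C 2^{-\ell/d}, \qquad b_\ell = a_\ell + \beta/\gamma .$$
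Let $L$ be the first level with $a_L \leq \kappa\beta$, and let $T = t_L = O(\Lambda \beta^{-d})$.

At each level $1 \leq \ell \leq L$, draw $t_\ell$ \emph{sites} independently and uniformly from $X$. They are not queried. Candidate $j$ divides $X$ into \emph{cells} by sending every point to the first site in its ranking. Each cell is divided further into at most two \emph{pieces} according to the value of $h$.

A piece is \emph{large} if its mass is at least $\kappa/t_\ell$, and \emph{small} otherwise. A small piece that does not contain the site of its cell is a \emph{stray}. Write $W_{j,\ell}$ for the union of the strays. Strays are too small to be worth sampling, but $h$ disagrees with a nearby point on them, and we will simply treat them as likely errors.

\subsection{Detecting errors}

\begin{defn}
A \emph{detector} is a randomized procedure that takes a point $x$, possibly makes some queries, and decides whether to \emph{flag} $x$. We write $F(x)$ for the probability that it does so, and identify the detector with the function $F$. Its \emph{advantage} is
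$$ \adv(F) = -\frac{1}{n} \sum_{x \in X} F(x) v(x) .$$
\end{defn}
A set $S$ is a detector that makes no queries, and flipping $h$ on $S$ lowers $e(h)$ by exactly $\adv(S)$.

The procedure {\tt Select}($c$) chooses among $M$ detectors. It performs $O(\Lambda/\beta)$ trials, in each of which it draws a uniform $x$, queries $x$, and runs all the detectors on $x$. A detector earns minus the signed label if it flags $x$, and zero otherwise. Its \emph{score} is the average of these earnings. The detector of highest score is returned, provided that this score is at least $c\beta/4$.

To build the detectors, let $s = \lfloor \kappa n/(2T) \rfloor$ and $\theta = \gamma^3\beta/1600$. Cut each large piece at level $L$ into as many disjoint \emph{blocks} of $2s$ points as possible, and proceed as in Figure~\ref{alg:detect}. There, functions on $X$ are regarded as vectors in $\R^n$ with the Euclidean norm.

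\begin{figure}[h!]
\framebox{
\begin{minipage}[t]{6.3in}
Set $J = \{1, \ldots, M\}$. While $J \neq \emptyset$, perform the following \emph{phase}:
\begin{itemize}
\item Let $A(x,z)$ be $1/(2s)$ times the fraction of $j \in J$ that have a block containing both $x$ and $z$. Write $A(x,B) = \sum_{z \in B} A(x,z)$, so that $A(x,X) \leq 1$.
\item A point $x$ in a block $B$ of candidate $j \in J$ is \emph{heavy} for $j$ if $A(x,B) \geq 1/\sqrt{T}$, and \emph{light} otherwise. In each block with at least $s$ light points, choose $s$ of them to form a \emph{core}.
\item Define the matrices
$$ \Pi_j = \frac{1}{s}\sum_{\mbox{\scriptsize cores $H$ of $j$}} \one_H \one_H^\top, \qquad \Pi = \frac{1}{|J|} \sum_{j \in J} \Pi_j, \qquad K = \Pi (\Pi + \theta I)^{-1} .$$
\item From uniformly random queries (Lemma~\ref{lemma:estimates}), compute estimates $\widehat{Q}_j$ and $\widehat{w}_H$ of
$$ Q_j = \frac{1}{n} \|\Pi_j (I-K) v\|^2 \quad \mbox{and} \quad w_H = \frac{1}{s} \one_H^\top K v ,$$
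for all $j \in J$ and all their cores $H$.
\item Remove from $J$ each $j$ with $\widehat{Q}_j \leq \theta$. Its detector flags $x$ in the following three cases:
\begin{itemize}
\item $x \in W_{j,L}$;
\item $x$ lies in a core $H$ of $j$ with $\widehat{w}_H < 0$;
\item $x$ is heavy for $j$, and $k$ points drawn from $A(x,\cdot)$, conditioned on the block of $x$, have a negative average signed label.
\end{itemize}
\end{itemize}
\end{minipage}}
\caption{Building the detectors. Each detector keeps the matrix $A$ and the cores of the phase in which it was defined.}
\label{alg:detect}
\end{figure}

The idea is that heavy points can be tested by a local sample shared among the candidates. On cores we use the decomposition $v = Kv + (I-K)v$. The first part is cheap to estimate because cores consist of light points. The second part is nearly invisible to most candidates, and the others are carried over to the next phase.

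If $M \leq \sqrt{T}$, we instead apply Figure~\ref{alg:detect} to each singleton $J = \{j\}$ separately. Then all points in blocks are heavy, there are no cores, and $Q_j = 0$ needs no estimation.

\subsection{Locating errors}

Given the selected detector $F$, define
$$ \nu(S) = \frac{1}{n}\sum_{x \in S} F(x), \qquad \xi = \frac{\gamma\beta}{320 L}, \qquad r = \frac{4\beta}{\gamma\xi} = O(L) .$$
Figure~\ref{alg:locate} constructs sets $X = R_0 \supset R_1 \supset \cdots \supset R_L$ that retain much of $\nu(E)$. A \emph{survey} at level $\ell$ draws $O(\Lambda t_\ell b_\ell/\xi)$ uniform points and runs $F$ on just those that fall in $R_{\ell-1}$. For $S \subset R_{\ell-1}$, it reports the fraction $\widehat{\nu}(S)$ of all the draws that lie in $S$ and are flagged.

\begin{figure}[h!]
\framebox{
\begin{minipage}[t]{6.3in}
Set $R_0 = X$. For $\ell = 1, \ldots, L$:
\begin{itemize}
\item Take a survey. Let $G_j$ be the union of $W_{j,\ell}$ and all level-$\ell$ pieces $P$ of candidate $j$ with
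$$ \widehat{\nu}(P \cap R_{\ell-1}) \ \geq \ \tau(P) := \frac{\xi}{b_\ell} \left( \mu(P) + \frac{\kappa}{t_\ell} \right) .$$
If $\mu(G_j) > (r+2) b_\ell$, replace $G_j$ by $\emptyset$.
\item Set $U = \emptyset$. As long as a fresh survey finds some $j$ with $\widehat{\nu}((G_j \cap R_{\ell-1}) \setminus U) \geq \xi$, add one such $G_j$ to $U$.
\item Set $R_\ell = R_{\ell-1} \cap U$.
\end{itemize}
Finally, draw $O(\Lambda T)$ uniform points and query those in $R_L$. Let $S_j$ be the union of $W_{j,L}$ and all sets $P \cap R_L$, for level-$L$ pieces $P$ of candidate $j$, that have mass at least $\kappa^2/T$ and a negative average signed label in this sample.
\end{minipage}}
\caption{Turning a detector into explicit corrections.}
\label{alg:locate}
\end{figure}

\section{Analysis of algorithm: finite population setting}
\label{sec:upper}

In this section the pool and the candidates are arbitrary. Fix a good candidate $j^*$. The lemmas are stated as if every query returned an independent label. The pool is large enough that the algorithm is unlikely to draw any point twice, and the proof of Theorem~\ref{thm:upper} accounts for this. ``With high probability'' means with failure probability at most $e^{-\Lambda}$ times a fixed polynomial in $nM$. All proofs are in Appendix~\ref{app:upper}.

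\subsection{The pieces of the good candidate}

Call a cell \emph{impure} if $g^*$ is not constant on it. A piece of a pure cell is either contained in $E$ or disjoint from it. The following lemma is our only use of (\ref{eq:good}).

\begin{lemma}
Suppose $e(h) \leq \beta$. Let $I_\ell$ be the union of the impure cells of $j^*$ at level $\ell$, and let $W_\ell = W_{j^*,\ell}$. With high probability, the following hold for $j^*$ at all levels $1 \leq \ell \leq L$.
\begin{enumerate}
\item[(a)] $\mu(I_\ell) \leq a_\ell$ and $\mu(I_\ell \cup (W_\ell \setminus E)) \leq a_\ell + 3\kappa b_\ell$.
\item[(b)] The non-stray pieces that meet $E$ have total mass at most $b_\ell$, and there are at most $2t_\ell b_\ell/\kappa$ of them.
\item[(c)] Apart from a set of mass at most $a_\ell + 3\kappa b_\ell$, every point of $E$ lies in $W_\ell$ or in a large piece contained in $E$.
\end{enumerate}
\label{lemma:pieces}
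\end{lemma}
At the last level, the exceptional masses are negligible:
\begin{equation}
a_L + 3\kappa b_L \ \leq \ 7\kappa\beta/\gamma \ \leq \ \gamma^2\beta/1000 .
\label{eq:negligible}
\end{equation}

\subsection{Accuracy of the detectors}

The next lemma is the source of the term $\epsilon^{-d/2-1}$. It holds for any family of candidates.

\begin{lemma}
In any phase of Figure~\ref{alg:detect}:
\begin{enumerate}
\item[(a)] The average of $Q_j$ over $j \in J$ is at most $\theta/4$.
\item[(b)] From $O(\Lambda\sqrt{T}/\beta)$ uniform queries one can compute estimates that, with high probability, satisfy $|\widehat{Q}_j - Q_j| \leq (Q_j + \theta)/4$ and $|\widehat{w}_H - w_H| \leq \gamma/4$ for all $j \in J$ and all their cores $H$.
\end{enumerate}
\label{lemma:estimates}
\end{lemma}

It follows that $J$ halves in each phase, and that $j^*$ leaves with a useful detector.

\begin{lemma}
With high probability, building the detectors and applying {\tt Select} to them takes $\Ot(\min(M,\sqrt{T})/\beta)$ queries. If $\beta/2 \leq e(h) \leq \beta$, then with high probability the detector of $j^*$ has advantage at least $\gamma\beta/10$.
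\label{lemma:detect}
\end{lemma}

The algorithm never identifies $j^*$. Any detector of comparable advantage will do.

\begin{lemma}
Suppose $e(h) \leq \beta$, and let $0<c<1$ be a constant. With high probability, any detector returned by {\tt Select}($c$) has nonnegative advantage; and if some input has advantage at least $c\beta$, then one of advantage at least $c\beta/2$ is returned.
\label{lemma:select}
\end{lemma}

\subsection{Corrections and label complexity}

\begin{lemma}
Suppose that $e(h) \leq \beta$, that $\adv(F) \geq 0$, and that each run of $F$ makes at most $k$ queries. With high probability, Figure~\ref{alg:locate} makes $\Ot(\beta^{-(d-1)})$ queries; and if $\adv(F) \geq \gamma\beta/20$, then $\adv(S_{j^*}) \geq \gamma^2\beta/50$.
\label{lemma:locate}
\end{lemma}

Putting the lemmas together gives the upper bound.

\begin{thm}
Fix $C \geq 1$, $d \geq 2$ and $0 < \gamma \leq 1$. Let $0 < \epsilon,\delta < 1/2$, and suppose $n$ exceeds a threshold of size $\Ot(\epsilon^{-4d}/\delta)$. If one of the $M$ candidates is good, then with probability at least $1-\delta$ the algorithm of Figure~\ref{alg:main} returns a labeling of error at most $\epsilon$, using
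$$ \Ot\left( \epsilon^{-(d-1)} + \frac{\min(M, \epsilon^{-d/2})}{\epsilon} \right) $$
queries and time polynomial in $n$ and $M$. If repeated queries return independent labels, then $\Ot(\epsilon^{-(d-1)})$ queries suffice.
\label{thm:upper}
\end{thm}

\subsection{Example: An unknown linear embedding}

Let $X \subset \R^D$, and take as candidates all the pseudometrics $\|V(x-x')\|$, for linear maps $V$. The rankings are determined by the signs of at most $n^3$ linear functions of $V^\top V$, so there are $n^{O(D^2)}$ distinct candidates. Suppose some linear image of the data satisfies (\ref{eq:good}) with $d \geq 4$. Then Theorem~\ref{thm:upper} gives error $\epsilon$ from
$$ \epsilon^{-(d-1)} \cdot \mbox{poly}(D, \ln(n/\delta)) $$
queries, with no assumption on how the pool is distributed in the other directions. The running time in this example is exponential in $D^2$.

\section{A lower bound: distributional setting}
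\label{sec:lower}

Now let $d \geq 2$ be an integer and $\gamma \leq 1/2$. Give each point $x$ of the pool $M$ groups of features $\phi_1(x), \ldots, \phi_M(x)$, all independent and uniform in $[0,1]^d$. Candidate $j$ is the Euclidean distance in the $j$th group. The learner sees all the features. We take $C$ to be a sufficiently large constant depending on $d$, and assume that $\epsilon$ is sufficiently small and $n \geq \epsilon^{-2d}$. A learner is \emph{successful} if, on every instance with a good candidate, it attains error at most $\epsilon$ with probability at least $0.9$. The proofs for this section are in Appendix~\ref{app:lower}.

\subsection{A boundary hidden by noise}

Let $L$ now be the largest integer with $2^{-L} > 320\epsilon$. The dyadic subcubes of $[0,1]^d$ of side at least $2^{-L}$ form a tree with $T = 2^{dL}$ leaves. Declare each node other than the root to be \emph{open} with probability $1/2$, independently. A leaf is \emph{active} if all $L$ nodes on its path below the root are open. We compare two ways of assigning a bias to the leaves.
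\begin{itemize}
\item \emph{Null:} every leaf has bias $1/2$.
\item \emph{Planted:} inactive leaves have bias $1/2$. Each active leaf independently has bias $+1$ with probability $3/4$ and $-1$ with probability $1/4$.
\end{itemize}
For a chosen candidate $j$, let $\eta(x)$ be the bias of the leaf containing $\phi_j(x)$. A single label from a leaf has the same distribution whether or not the leaf is active.

\begin{lemma}
In the planted model, with probability at least $0.57$, candidate $j$ is good and the points with $g^*(x) = -1$ have mass greater than $2\epsilon$.
\label{lemma:instance}
\end{lemma}

In the null model every candidate is good and there are no negative points. So a successful learner can tell the two models apart.

\subsection{From queries to random examples}

The learner would like to query several points in one leaf, but it cannot arrange this for many candidates at once. To make this precise, we use a game played directly on the leaves.

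\begin{defn}
In the \emph{$(m,b)$-game}, a player receives a Poisson number of examples, with mean $100m$. Each is a uniformly random leaf with an independent label drawn according to its bias. The player may then adaptively make up to $50b$ \emph{probes}, each of which returns an independent label from a leaf of its choice. Finally it answers ``null'' or ``planted''.
\end{defn}

\begin{lemma}
Suppose a successful learner makes at most $m$ queries, where $1 \leq m \leq n$, and put $b = (m \ln n)/M$. Then some player of the $(m,b)$-game answers ``planted'' with probability at most $0.17$ in the null model and at least $0.5$ in the planted model.
\label{lemma:reduction}
\end{lemma}

\begin{lemma}
For each integer $q \geq 2$ there is $c_q > 0$ with the following property. If $m \leq c_q 2^{(d/2+1)L}/\sqrt{L}$, then for any player of the $(m,b)$-game, the probabilities of answering ``planted'' in the two models differ by at most
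$$ \frac{1}{2\sqrt{L}} + O\left( b \, 2^{-L(1-d/q)} \right) .$$
\label{lemma:game}
\end{lemma}

\begin{thm}
For every integer $d \geq 2$ and every $\zeta > 0$, there is $c > 0$ such that the following holds for all sufficiently small $\epsilon$, all $n \geq \epsilon^{-2d}$ and all $M \geq 1$. Under persistent noise, the query budget of any successful learner is at least
$$ c \left( \epsilon^{-(d-1)} + \frac{1}{\epsilon} \min\left( \frac{M \epsilon^{\zeta}}{\ln n}, \ \frac{\epsilon^{-d/2}}{\sqrt{\ln (1/\epsilon)}} \right) \right) .$$
The first term is necessary even with independent repeated queries.
\label{thm:lower}
\end{thm}

Since $\zeta$ is arbitrary, Theorems~\ref{thm:upper} and \ref{thm:lower} determine the exponent for every polynomial number of candidates.

\begin{cor}
Let $M = \lceil \epsilon^{-a} \rceil$ and $n = \lceil \epsilon^{-a'} \rceil$ for constants $a \geq 0$ and $a' > 4d$. As $\epsilon \to 0$, the least budget of a successful learner is $(1/\epsilon)^{\max(d-1,\ 1+\min(a,\, d/2)) + o(1)}$.
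\end{cor}

\appendix

\section{Technicalities: upper bound}
\label{app:upper}

\subsection{Pieces and the second-order boundary: Proof of Lemma~\ref{lemma:pieces}}

Fix $\ell$, drop it from the notation, and put $p = 2^{-\ell}$. The pool size ensures $p \geq n^{-1/2}$. Since $\partial_p \subset \partial_{p,p}$, we have $\mu(E \cup \partial_p) \leq b$. Also $tb \geq \Lambda$. Two events therefore hold with high probability.
\begin{itemize}
\item Every $x$ has a site among the first $\lfloor pn \rfloor$ points of its ranking. For a given $x$, this fails with probability at most $e^{-tp/2} = e^{-\Lambda}$.
\item At most $3tb$ sites lie in $E \cup \partial_p$, by a Chernoff bound. Call their cells \emph{marked}.
\end{itemize}
By the first event, each point lies in a ball of mass at most $p$ together with its site. If the cell of a site $z$ is impure, then it contains a point whose Bayes label differs from that of $z$. Hence $z \in \partial_p$, and so the whole cell lies in $\partial_{p,p}$. Thus impure cells are marked and $\mu(I) \leq a$.

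If a stray in a pure cell is disjoint from $E$, then the site, which has the opposite value of $h$, lies in $E$. So the cell is marked. Each cell has at most one stray, and its mass is below $\kappa/t$. This proves (a).

For (b), any piece that meets $E$ lies in $E \cup I$, which has mass at most $b$. Marked cells have at most $6tb$ pieces. In an unmarked cell, a piece that meets $E$ is contained in $E$ and so misses the site; if it is not a stray, it is large. There are at most $tb/\kappa$ such pieces, and $6 + 1/\kappa \leq 2/\kappa$.

For (c), a point of $E$ outside $I$ lies in a piece contained in $E$. If this piece is neither large nor a stray, then it is small and contains the site, so the cell is marked. These pieces have total mass at most $3\kappa b$.

\subsection{The spectral decomposition: Proof of Lemma~\ref{lemma:estimates}}

The cores of a candidate are disjoint, so $\Pi_j$ is an orthogonal projection of rank at most $n/s = O(T)$. Thus $\Pi \succeq 0$ and $0 \preceq K \preceq I$. Applying $(\lambda+\theta)^2 \geq 4\lambda\theta$ to the eigenvalues $\lambda$ of $\Pi$ gives
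\begin{equation}
(I-K)\Pi(I-K) \preceq \frac{\theta}{4} I, \qquad K^2 \preceq \frac{1}{4\theta} \Pi .
\label{eq:spectral}
\end{equation}
The average of the $Q_j$ is $v^\top (I-K)\Pi(I-K)v/n$, and $\|v\|^2 \leq n$. This proves (a).

For (b), draw $N$ uniform points $x_i$, with signed labels $\widetilde{y}_i$, and put $\widehat{v} = (n/N) \sum_i \widetilde{y}_i \one_{\{x_i\}}$. This vector has mean $v$ and covariance at most $(n/N)I$. Let $\widehat{v}'$ be an independent copy.

Entrywise, $\Pi(x,z) \leq 2A(x,z)$. A core $H$ consists of $s$ light points of one block, so $\one_H^\top \Pi \one_H \leq 2s/\sqrt{T}$. By (\ref{eq:spectral}), the unbiased estimate $\one_H^\top K \widehat{v}/s$ of $w_H$ has variance at most
$$ \frac{n}{Ns^2} \|K\one_H\|^2 \ \leq \ \frac{n}{Ns^2} \cdot \frac{2s}{4\theta\sqrt{T}} \ = \ O\left( \frac{\sqrt{T}}{N\theta} \right) .$$

Next let $\Gamma = (I-K)\Pi_j(I-K)$, so that $0 \preceq \Gamma \preceq I$ and $\Gamma$ has rank $O(T)$. Then $\widehat{v}^\top \Gamma \widehat{v}'/n$ is an unbiased estimate of $Q_j$. Expanding around $v$ leaves three uncorrelated terms, so its variance is at most
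$$ \frac{1}{n^2} \left( \frac{2n}{N} \|\Gamma v\|^2 + \frac{n^2}{N^2} \, {\rm tr}(\Gamma^2) \right) \ \leq \ \frac{2Q_j}{N} + \frac{O(T)}{N^2} .$$

Take $N$ to be a large constant times $\sqrt{T}/\theta$. By Chebyshev's inequality, each estimate has the stated accuracy with probability at least $0.9$. Now take medians over $O(\Lambda)$ independent repetitions, using the same samples for all $j$ and $H$.

\subsection{Cost and advantage of the detectors: Proof of Lemma~\ref{lemma:detect}}

Assume the estimates of Lemma~\ref{lemma:estimates} are accurate. A candidate that stays in $J$ has $Q_j > 3\theta/5$. By Markov's inequality, at most a $5/12$ fraction of $J$ stays, so there are $O(\Lambda)$ phases. A candidate that leaves has $Q_j \leq 5\theta/3 \leq 2\theta$.

To run all the detectors on a point $x$, make $O(k\sqrt{T})$ draws from $A(x,\cdot)$ for each phase, where a draw is void with probability $1 - A(x,X)$. Query the points obtained. Each candidate that left in that phase, and for which $x$ is heavy, uses the first $k$ draws that land in its block of $x$. With high probability there are that many. Thus a trial of {\tt Select} costs $\Ot(\sqrt{T})$ queries, and the total, including the estimates, is $\Ot(\sqrt{T}/\beta)$. When $M \leq \sqrt{T}$, there are no estimates and a trial costs at most $Mk+1$ queries.

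Now consider the detector of $j^*$. Call a point \emph{tested} if it is heavy or lies in a core. At least half of each block is tested, and blocks cover at least half of each large piece. By Lemma~\ref{lemma:pieces}(c) and (\ref{eq:negligible}), the points of $E$ that lie in $W_L$, or are tested in a piece contained in $E$, have mass at least $\frac14(\beta/2 - \gamma^2\beta/1000)$.

On a piece where $v$ has constant sign, say that a test \emph{fails} if it flags a point outside $E$ or does not flag a point of $E$. At a heavy point this has probability at most $e^{-k\gamma^2/2} \leq \gamma\beta/200$. On a core $H$, the average of $v$ has magnitude at least $\gamma$, so failure requires $|\one_H^\top (I-K)v/s| \geq \gamma/2$. Since
$$ Q_{j^*} = \sum_H \mu(H) \left( \one_H^\top (I-K)v/s \right)^2 \leq 2\theta ,$$
such cores have total mass at most $8\theta/\gamma^2 = \gamma\beta/200$.

Failures aside, the only flagged points outside $E$ lie in $I_L \cup (W_L \setminus E)$. Each failure costs at most $1/n$ of advantage. By Lemma~\ref{lemma:pieces}(a), the advantage is therefore at least
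$$ \frac{\gamma}{4}\left( \frac{\beta}{2} - \frac{\gamma^2\beta}{1000} \right) - \frac{\gamma^2\beta}{1000} - \frac{\gamma\beta}{100} \ \geq \ \frac{\gamma\beta}{10} .$$

\subsection{Choosing a detector: Proof of Lemma~\ref{lemma:select}}

Any detector has $\adv(F) \leq \beta$, and
\begin{equation}
\frac{\gamma}{n} \sum_{x} F(x) \ \leq \ \frac{1}{n}\sum_x F(x)|v(x)| \ = \ \frac{2}{n} \sum_{x \in E} F(x)|v(x)| - \adv(F) \ \leq \ 2\beta - \adv(F) .
\label{eq:flag-mass}
\end{equation}
Its earning in one trial lies in $[-1,1]$, has mean $\adv(F)$, and by (\ref{eq:flag-mass}) has variance at most $(2\beta - \adv(F))/\gamma$. Since $2\beta - \adv(F) \geq \beta$, Bernstein's inequality shows that with high probability every score is within $(c/8)(2\beta - \adv(F))$ of its mean. In particular,
$$ (1-c/8)\, \adv(F) \ \geq \ \mbox{score}(F) - c\beta/4 ,$$
which gives the first claim. An input of advantage at least $c\beta$ scores at least $3c\beta/4$. So does the winner, and the same inequality gives the second claim.

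\subsection{Confining the errors: Proof of Lemma~\ref{lemma:locate}}

By (\ref{eq:flag-mass}), $\nu(X) \leq 2\beta/\gamma = r\xi/2$. Every threshold $\tau$ used at level $\ell$ is at least $\xi\kappa/(t_\ell b_\ell)$, and every set is determined before the survey that measures it. By Chernoff bounds we may therefore assume that, in every comparison made,
$$ \widehat{\nu}(S) \geq \tau \ \Longrightarrow \ \nu(S) \geq \tau/2, \qquad \widehat{\nu}(S) < \tau \ \Longrightarrow \ \nu(S) \leq 2\tau .$$

{\it Cost.} Each addition to $U$ raises $\nu(U)$ by at least $\xi/2$, so there are at most $r$ additions per level. Hence $\mu(R_\ell) \leq r(r+2)b_\ell$, and this also holds for $\ell = 0$. For $\ell \leq L$ we have $b_\ell = O(2^{-\ell/d})$, by the choice of $L$. With high probability, the surveys at level $\ell$ thus make
$$ \Ot\left( \frac{t_\ell b_\ell}{\xi} \cdot b_{\ell-1} \right) \ = \ \Ot\left( \frac{2^{\ell(1-2/d)}}{\beta} \right) \ = \ \Ot\big(\beta^{-(d-1)}\big) $$
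queries, where we used $d \geq 2$ and $2^L = O(\beta^{-d})$. The last step makes $\Ot(Tb_L) = \Ot(\beta^{-(d-1)})$ queries.

{\it Retained errors.} Consider $j^*$ at level $\ell$. By Lemma~\ref{lemma:pieces}(a), $\mu(W_\ell) \leq \mu(E) + a_\ell + 3\kappa b_\ell \leq 2b_\ell$. A piece that passes its threshold has $\mu(P) \leq 2b_\ell\nu(P)/\xi$, so such pieces have total mass at most $rb_\ell$. Therefore $G_{j^*}$ is not discarded.

The points of $E \cap R_{\ell-1}$ outside $G_{j^*}$ lie in non-stray pieces that meet $E$ and miss their thresholds. By Lemma~\ref{lemma:pieces}(b), these thresholds sum to at most $3\xi$, so the points have $\nu$-measure at most $6\xi$. When $U$ is complete, $\nu((G_{j^*} \cap R_{\ell-1}) \setminus U) \leq 2\xi$. Thus each level loses at most $8\xi$ of $\nu(E)$. If $\adv(F) \geq \gamma\beta/20$, then since $\nu(E) \geq \adv(F)$,
$$ \mu(E \cap R_L) \ \geq \ \nu(E \cap R_L) \ \geq \ \frac{\gamma\beta}{20} - 8L\xi \ = \ \frac{\gamma\beta}{40} .$$

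{\it The correction.} With high probability, each set $P \cap R_L$ of mass at least $\kappa^2/T$ receives at least $k$ queries, and those in pure cells have their sign determined correctly. Then $S_{j^*}$ omits from $E \cap R_L$ only points of $I_L$ and points of at most $2Tb_L/\kappa$ sets of mass below $\kappa^2/T$. Also $S_{j^*} \setminus E \subset I_L \cup (W_L \setminus E)$. By (\ref{eq:negligible}), each of these two losses has mass at most $\gamma^2\beta/1000$. Hence $\adv(S_{j^*}) \geq \gamma^2\beta/40 - \gamma^2\beta/500 \geq \gamma^2\beta/50$.

\subsection{Label complexity: Proof of Theorem~\ref{thm:upper}}

First suppose that all queries return independent labels. We claim that $e(h) \leq \beta$ at the start of every round. This holds initially, and by Lemma~\ref{lemma:select} no round increases $e(h)$. That settles the case $e(h) < \beta/2$. Otherwise, Lemmas~\ref{lemma:detect} and \ref{lemma:select} supply a detector of advantage at least $\gamma\beta/20$, and Lemmas~\ref{lemma:locate} and \ref{lemma:select} then lower $e(h)$ by at least $\gamma^2\beta/100$. After $O(\ln(1/\epsilon))$ rounds, $\mu(E) \leq e(h)/\gamma \leq \epsilon$.

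For large enough $c_o$, the failure probabilities sum to at most $\delta/2$. The query bound follows from Lemmas~\ref{lemma:detect} and \ref{lemma:locate}, and every step takes polynomial time. The number of points drawn other than as sites, including those left unqueried, is $\Ot(\epsilon^{-d})$. We halt the algorithm if it exceeds any of these bounds.

Now consider persistent noise. Every query is made at a newly drawn point. Given the past, a draw hits any particular point with probability at most $\sqrt{T}/(2s) = \Ot(\epsilon^{-3d/2}/n)$. So the chance that two draws coincide is $\Ot(\epsilon^{-7d/2}/n) \leq \delta/2$. Until that happens, the runs under the two noise models can be coupled to be identical.

Finally, if independent repeated queries are available, replace Figure~\ref{alg:detect} by the single detector that queries $x$ itself $k$ times and flags it if the average signed label is negative. Its advantage is at least $e(h) - e^{-\Lambda}$, and {\tt Select} costs only $\Ot(1/\beta)$. The rest of the argument is unchanged.

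\section{Technicalities: lower bound}
\label{app:lower}

\subsection{Validity of the instances: Proof of Lemma~\ref{lemma:instance}}

Identify each $x$ with $\phi_j(x)$. Call the pool \emph{regular} if every dyadic cube of volume at least $n^{-1/2}$ has mass within a factor $2$ of its volume. This includes the leaves. By Chernoff bounds, the pool is regular with probability at least $0.99$. Call a set of leaves \emph{thin} if, for each $i \leq L$, it lies within $100 \cdot 2^{(d-1)i}$ dyadic cubes of side $2^{-i}$.

\begin{lemma}
If the pool is regular and the negative leaves form a thin set, then candidate $j$ is good, for a constant $C$ depending only on $d$.
\label{lemma:thin}
\end{lemma}
\begin{proof}
We may assume $n^{-1/2} \leq p < 1/2$. Let $\rho$ be the smallest dyadic side length with $\rho^d > 2p$. Every dyadic cube of side $\rho$ has mass above $p$, so a ball of mass at most $p$ lies within distance $\rho\sqrt{d}$ of its center. Hence $\partial_{p,p}$ lies within distance $4\rho\sqrt{d}$ of the faces of the negative leaves. These faces are covered by $O(\rho^{-(d-1)})$ closed dyadic cubes of side $\rho$. For $\rho \geq 2^{-L}$ this is thinness, and for smaller $\rho$ each of the $O(2^{(d-1)L})$ leaves needs $O((2^{-L}/\rho)^{d-1})$ cubes. So $\partial_{p,p}$ lies in $O(\rho^{-(d-1)})$ cubes of mass at most $2\rho^d$, and its mass is $O(\rho) = O(p^{1/d})$.
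\end{proof}

Let $Y_i$ count the nodes at depth $i$ whose whole path is open. This is a branching process with offspring mean $2^{d-1}$ and variance $2^{d-2}$. Therefore $Y_i/2^{(d-1)i}$ is a nonnegative martingale with mean $1$ and variance at most $1/(2^d-2) \leq 1/2$. By Doob's inequality, the active leaves form a thin set with probability at least $0.99$.

The number $Y$ of negative leaves has $\E Y = 2^{(d-1)L}/4$ and $\E Y^2/(\E Y)^2 \leq 3/2 + 3 \cdot 2^{-(d-1)L}$. For large $L$, the Paley--Zygmund inequality gives $Y \geq \E Y/20$ with probability at least $0.59$. In a regular pool, the negative points then have mass at least $2^{-L}/160 > 2\epsilon$. All three events hold together with probability at least $0.57$.

\subsection{Simulating the learner: Proof of Lemma~\ref{lemma:reduction}}

We may assume that the learner queries exactly $m$ distinct points $x = (x_1, \ldots, x_m)$. Let $y = (y_1, \ldots, y_m)$ be the answers and $\omega$ its random seed. Make it answer ``planted'' if it labels more than an $\epsilon$ fraction of $X$ negative. This has probability at most $0.1$ in the null model. By Lemma~\ref{lemma:instance}, it has probability at least $0.9 \cdot 0.57 > 0.5$ in the planted model, for every choice of $j$.

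{\it Choosing $j$.} In the null model, $\phi_1, \ldots, \phi_M$, $y$ and $\omega$ are independent. So the conditional mutual informations satisfy
$$ \sum_{j=1}^M I(\phi_j ; x \mid y, \omega) \ \leq \ I(\phi_1, \ldots, \phi_M ; x \mid y, \omega) \ \leq \ m \ln n .$$
Fix a $j$ whose term is at most $b$, and let $Z_i$ be the leaf containing $\phi_j(x_i)$. For any fixed distinct points, the prior distribution of their leaves is uniform on $T^m$ possibilities. Data processing for relative entropy thus gives $m \ln T - H(Z \mid x,y,\omega) \leq b$, where $H$ is Shannon entropy. Let $\pi_i$ be the distribution of $Z_i$ given $(Z_{<i}, y_{<i})$ in the null model. By the chain rule, and because conditioning reduces entropy,
\begin{equation}
\sum_{i=1}^m \E_0 \, \KL(\pi_i \,\|\, \mbox{uniform}) \ = \ \sum_{i=1}^m \big( \ln T - H(Z_i \mid Z_{<i}, y_{<i}) \big) \ \leq \ b .
\label{eq:information}
\end{equation}
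Here and below, $\E_0$ denotes expectation in the null model.

The features are independent of the leaf biases, and $Z_i$ is a function of the features, $\omega$ and $y_{<i}$. So for any fixed biases, the probability of a transcript $(z,y)$ and a final answer is $\prod_i \pr(y_i \mid z_i)$ times a factor that does not depend on the biases. Consequently, in both models, the learner is equivalent to a player who draws $Z_i$ from $\pi_i$, receives an independent label from that leaf, and finally answers by a fixed randomized function of the transcript.

{\it Generating the draws.} Put $\pi_i'(z) = \min(\pi_i(z), 2/T)$ and $\alpha_i = \sum_z \pi_i'(z)$. With probability $\alpha_i$, read unused random examples until one is accepted, accepting leaf $z$ with probability $T\pi_i'(z)/2$ regardless of its label. Otherwise, probe a leaf drawn from $(\pi_i - \pi_i')/(1-\alpha_i)$. This yields a draw from $\pi_i$ with an independent label, and it reads $\alpha_i \cdot 2/\alpha_i = 2$ examples in expectation.

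For all $f \geq 0$ we have $\max(f-2,0) \leq f \ln f - f + 1$. Averaging this over $f = T\pi_i(z)$ gives $1 - \alpha_i \leq \KL(\pi_i \,\|\, \mbox{uniform})$. By (\ref{eq:information}), the expected number of probes in the null model is at most $b$.

The player runs this simulation, and answers ``planted'' if it runs out of examples or probes. This can only help in the planted model. In the null model, it needs more than $50m$ examples with probability at most $0.04$, and more than $50b$ probes with probability at most $0.02$. It receives fewer than $50m$ examples with probability below $0.01$. So it answers ``planted'' with probability at most $0.17$.

\subsection{Moments of the likelihood ratio: Proof of Lemma~\ref{lemma:game}}

Each leaf $z$ independently receives a Poisson number $N_z$ of examples, with mean $u = 100m/T$. The likelihood ratio of its labels, when it is active as against inactive, is
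$$ \lambda_z = \frac34 \left(\frac43\right)^{N_z} \one(\mbox{all are $+1$}) + \frac14 \cdot 4^{N_z} \, \one(\mbox{all are $-1$}) .$$
Let $S$ be the random set of active leaves. The likelihood ratio of all the examples, planted against null, is $\LR = \E_S \prod_{z \in S} \lambda_z$. Let $\LR_z$ be the same expression with $S$ conditioned to contain $z$.

Put $\vartheta = q^2 16^q u^2$ and $w = 2^{d-2}$. For small enough $c_q$, the hypothesis on $m$ gives
\begin{equation}
\vartheta w^L \leq \frac{1}{6L} .
\label{eq:small}
\end{equation}
In particular $4^q u \leq 1$. We have $\E_0 \lambda_z = 1$ and $\lambda_z \leq 4^{N_z}$, and $\lambda_z = 1$ when $N_z \leq 1$. So for $2 \leq i \leq q$,
$$ \E_0 \lambda_z^i \ \leq \ 1 + \sum_{N \geq 2} \frac{(4^q u)^N}{N!} \ \leq \ \exp(16^q u^2) .$$
Expand $\LR_z^q$ using independent copies $S_1, \ldots, S_q$ of the conditioned set. Only leaves that lie in at least two copies contribute, so by convexity
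$$ \E_0 \LR_z^q \ \leq \ \E \exp\Big( 16^q u^2 \sum_{i<i'} |S_i \cap S_{i'}| \Big) \ \leq \ \E \exp(\vartheta |S_1 \cap S_2|) .$$
In the same way, $\E_0 \LR^2 \leq \E\exp(\vartheta|S \cap S'|)$ for two unconditioned copies $S,S'$.

A node is open in both $S$ and $S'$ with probability $1/4$. Let $1+g_t$ be the value of $\E \exp(\vartheta |S \cap S'|)$ for a tree of height $t$. Then $g_0 = e^\vartheta - 1 \leq 2\vartheta$ and
$$ 1 + g_{t+1} = (1+g_t/4)^{2^d} \leq \exp(w g_t) .$$
So $g_{t+1} \leq wg_t(1+wg_t)$ whenever $wg_t \leq 1$. By induction and (\ref{eq:small}), for all $t \leq L$,
$$ g_t \ \leq \ 2\vartheta w^t (1+1/L)^t \ \leq \ 6\vartheta w^t \ \leq \ 1/L .$$
Hence $\E_0 \LR^2 \leq 1 + 1/L$, and the two distributions of the examples are within total variation distance $1/(2\sqrt{L})$. Conditioning on $z \in S$ opens the path to $z$ and leaves the subtrees hanging from it unchanged, so
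$$ \E_0 \LR_z^q \ \leq \ e^{\vartheta} \prod_{t=0}^{L-1} (1+g_t/4)^{2^d-1} \ \leq \ e^{1+2^d} .$$

It remains to account for the probes. Consider a \emph{blind} player, who replaces the answer to every probe by an independent label of bias $1/2$. Its probabilities of answering ``planted'' in the two models differ by at most $1/(2\sqrt{L})$. In the null model it behaves exactly like the real player. In the planted model, the two can be coupled to agree unless the set $V$ of leaves probed by the blind player meets $S$. Now $V$ depends only on the examples and on independent randomness, and $\pr(z \in S) = 2^{-L}$. By H\"older's inequality,
$$ \pr(V \cap S \neq \emptyset) \ \leq \ 2^{-L} \sum_z \E_0\big[ \LR_z \one(z \in V) \big] \ \leq \ 2^{-L} \big( T e^{1+2^d} \big)^{1/q} \lfloor 50b \rfloor^{1-1/q} \ = \ O\left( b\,2^{-L(1-d/q)} \right) .$$

\subsection{The lower bound: Proof of Theorem~\ref{thm:lower}}

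It suffices to prove each term separately. Let $m$ be the budget of a successful learner.

The first term follows from a standard argument. Give the $2^{(d-1)L}$ leaves along one face of the cube independent uniform biases $\pm 1$, and give all other leaves bias $+1$. These labels are noiseless, so repetition is useless. If the pool is regular, then the chosen candidate is good, by Lemma~\ref{lemma:thin}. Suppose $m \leq 2^{(d-1)L}/2$. Then at least half of the leaves along the face receive no query, and on each of them the learner's majority label is wrong with probability $1/2$, independently. So in a regular pool, with probability at least $1/2$, the error is at least
$$ \frac{2^{(d-1)L}}{4} \cdot \frac{1}{2} \cdot \frac{1}{2T} \ = \ \frac{2^{-L}}{16} \ > \ \epsilon .$$
This contradicts success. As $2^L$ is of order $1/\epsilon$, we get $m \geq c\,\epsilon^{-(d-1)}$.

For the second term, take an integer $q \geq \max(2, d/\zeta)$. If $m > c_q 2^{(d/2+1)L}/\sqrt{L}$, we are done. Otherwise $m \leq n$, and Lemmas~\ref{lemma:reduction} and \ref{lemma:game} give
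$$ 0.33 \ \leq \ \frac{1}{2\sqrt{L}} + O\left( \frac{m \ln n}{M} \cdot \epsilon^{1-\zeta} \right) .$$
For small $\epsilon$, this implies $m \geq c M \epsilon^{\zeta-1}/\ln n$.

\end{document}
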